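# On Attouch's Theorem in Banach Spaces Not Containing $\ell_1$

Claude

*Autonomous unpublished manuscript*

For a proper lower semicontinuous convex function $f$ on a real Banach space $E$ the following dichotomy is proved. Suppose that $E$ contains no copy of $\ell_1$ and that $f$ satisfies a qualification condition in the bidual, which is automatic when $E$ is reflexive or $f$ is continuous at some point. Then, for every sequence of such functions Mosco converging to $f$, each subgradient of $f$ can be approximated by a bounded sequence of their subgradients, uniformly on any prescribed weakly compact set. If $E$ is weakly Lindelöf determined, the approximation can be made in the weak* topology. In all other cases $f$ is the Mosco limit of a sequence whose subgradients blow up along every convergent sequence of points. For limits continuous at some point we also identify all Banach spaces in which weak* approximation is always possible, and we show that strong approximation at generic interior points of the domain characterizes Asplund spaces.

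*Keywords:* Subdifferentials, convex functions, Attouch's theorem, Mosco convergence, spaces not containing $\ell_1$, Asplund spaces, Efremov's property.

*2020 Mathematics Subject Classification:* 49J52, 49J45, 46B20.

## 1. Introduction

Subgradients of a convex function are often studied through subgradients of simpler functions which approximate it. In a reflexive Banach space this is justified by Attouch's theorem, see [1]: if $f_n$ Mosco converges to $f$, then every point of the graph of $\partial f$ is a strong limit of points of the graphs of $\partial f_n$. Without reflexivity the same conclusion requires the stronger slice convergence, see [2], while Mosco convergence loses its good duality properties, see [4].

D. Zagrodny proposed keeping Mosco convergence and asking only for weak* convergence of subgradients. In [16] he obtained it in weakly compactly generated spaces, for sequences uniformly bounded above on some open set. Correa, Pérez-Aros and Santander [7] replaced Mosco convergence by $\Gamma$-convergence in the same spaces, assuming equicoercivity of the conjugates. Further sufficient conditions for weak* or strong convergence are the subject of [17]. In [18] weak* convergence is obtained in any Banach space at points of Gâteaux differentiability, under assumptions which again force local uniform boundedness. In [7, 16, 18] it is thus an assumption on the *sequence* that keeps the subgradients bounded. Attouch's theorem needs no such assumption, and it excludes, for instance, Galerkin approximations.

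Herein we determine when Mosco convergence alone is enough. The answer has two parts: the space must not contain $\ell_1$, and the limit must satisfy the qualification condition (Q) of Section 3. If both hold, every subgradient is approximated by a bounded sequence of subgradients, uniformly on any given weakly compact set. For reflexive spaces this is the conclusion of Attouch's theorem. For weakly Lindelöf determined spaces, in particular for weakly compactly generated ones, it gives weak* convergence. If either condition fails, there is a Mosco approximation for which not a single subgradient can be approximated, see Theorem 3.1 below. In particular, in a space containing $\ell_1$ the boundedness assumption of [16] cannot be dropped for any limit function.

More can be said when the limit is continuous at some point. In spaces without $\ell_1$ the strong limits of affine minorants of the $f_n$ are then weak* dense among the affine minorants of $f$, see Theorem 4.2. Strong convergence of subgradients at generic points characterizes Asplund spaces, see Theorem 4.3. In these spaces Attouch's equivalence holds for finite continuous limits, with graph convergence replaced by convergence on a dense set, see Corollary 4.4. Finally, Theorem 5.1 describes all Banach spaces in which the weak* form of Attouch's theorem holds for limits continuous at some point.

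The main tool is Lemma 2.2. It develops the device of subtracting two terms of a weakly Cauchy sequence, used by Ørno [12] for linear functionals. A related result on convex functions with an affine limit is due to Borwein and Vanderwerff [5]. In Section 4 this tool is combined with the theorem of Ghoussoub, Godefroy, Maurey and Schachermayer [10] on convex combinations of slices.

## 2. Preliminaries

Throughout, $E\neq\{0\}$ is a real Banach space, regarded as a subspace of $E^{**}$. The closed ball with centre $x$ and radius $\rho$ is $B[x,\rho]$, and $\rightharpoonup$ denotes weak convergence. We write $E\not\supset\ell_1$ if no subspace of $E$ is isomorphic to $\ell_1$. The set of proper lower semicontinuous convex functions $E\to\mathbb R\cup\{\infty\}$ is denoted by $\Gamma(E)$. For $f\in\Gamma(E)$, the conjugate $f^*$ is defined on $E^*$, the biconjugate $f^{**}$ on $E^{**}$, and $\operatorname{gph}\partial f$ is the graph of the subdifferential. Continuity of $f$ at a point includes finiteness there. See [6, 9] for standard facts.

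For $f,f_n\in\Gamma(E)$ we write $f_n\xrightarrow{M}f$ (*Mosco convergence*) if:

(M1) $f(x)\le\liminf_k f_{n_k}(x_k)$ whenever $n_1<n_2<\dots$ and $x_k\rightharpoonup x$;

(M2) each $x\in E$ has a *recovery sequence*, that is, $x_n\to x$ with $\limsup_n f_n(x_n)\le f(x)$.

A nondecreasing sequence in $\Gamma(E)$ converging pointwise to $f\in\Gamma(E)$ Mosco converges to $f$. For $x\in\operatorname{dom}f$, an *approximating sequence at $x$* is a sequence such that
$$(x_n,x_n^*)\in\operatorname{gph}\partial f_n,\qquad \|x_n-x\|\to0,\qquad f_n(x_n)\to f(x).$$
It suffices to define it for large $n$. Passing to the limit in the subgradient inequality shows that, under Mosco convergence, norm$\times$weak* limits of sequences $(x_k,x_k^*)\in\operatorname{gph}\partial f_{n_k}$ lie in $\operatorname{gph}\partial f$. So graph convergence is only a matter of the existence of approximating sequences.

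Let $E_1\subset E^{**}$ be the space of weak* limits of weakly Cauchy sequences of $E$. A *slice* of a set $K\subset E^*$ is a nonempty set of the form $\{y^*\in K\mid\langle y^*,x\rangle>\alpha\}$ with $x\in E$. We use the following known results, valid for every Banach space.

(F1) $E\not\supset\ell_1$ if and only if every bounded sequence in $E$ has a weakly Cauchy subsequence, see [14].

(F2) $E_1$ is norm closed in $E^{**}$, see [11].

(F3) If $E$ contains $\ell_1$, there are norm-one functionals $z_n^*$ tending to $0$ uniformly on weakly compact sets, see [12]. (Extend to $T:E\to L_\infty$ the operator sending the $\ell_1$-basis to the Rademacher functions $r_n$. Regard $r_n$ as elements of $L_1$, use the Dunford–Pettis property of $L_\infty$, and normalize $T^*r_n$.)

(F4) If $E\not\supset\ell_1$, every nonempty weak* compact convex subset of $E^*$ has convex combinations of slices of arbitrarily small diameter, see [10, Corollary VI.18].

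(F5) If $E$ is not Asplund, there are $\delta>0$ and a bounded sequence $\{y_k^*\}$ in $E^*$ with $2y_k^*=y_{2k}^*+y_{2k+1}^*$ and $\|y_{2k}^*-y_k^*\|\ge\delta$ for all $k$, see [8, 15].

(F6) If $\pi:Y\to Z$ is a bounded operator between Banach spaces, $C\subset Y$ is closed and convex, $0\in C$ and $\bigcup_m m\pi(C)=Z$, then $\pi(C)$ is a neighbourhood of $0$, see [13].

It is convenient to work with support functions. Put $X:=E\times\mathbb R$ with the maximum norm, and identify $X^*$ with $E^*\times\mathbb R$ through
$$\langle(y^*,r),(x,\tau)\rangle:=\langle y^*,x\rangle-r\tau .$$
If $E\not\supset\ell_1$, then $X\not\supset\ell_1$ by (F1). The sets $A:=\operatorname{epi}f^*$ and $A_n:=\operatorname{epi}f_n^*$ are nonempty, convex and weak* closed. Note that $(y^*,r)\in A$ means exactly that $y^*-r\le f$. Put
$$p(\zeta):=\sup_{u\in A}\langle\zeta,u\rangle\quad(\zeta\in X^{**}),\qquad p_n(\xi):=\sup_{u\in A_n}\langle u,\xi\rangle\quad(\xi\in X).$$
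These functions are sublinear, and
$$p(x^{**},\tau)=\tau f^{**}(x^{**}/\tau)\ \text{ for }\tau>0,\qquad p(x^{**},\tau)=\infty\ \text{ for }\tau<0. \tag{1}$$
The same formulas relate $p_n$ and $f_n$. This notation is kept in the whole paper.

**Lemma 2.1.** *If $f_n\xrightarrow{M}f$, then $p_n\xrightarrow{M}p|_X$.*

*Proof.* At points $(x,\tau)$ with $\tau\ne0$ both conditions follow from (1). Let $\xi=(x,0)$. Fix $\omega=(z,1)$ with $z\in\operatorname{dom}f$, and a recovery sequence $\omega_n\to\omega$. If $\xi_k\rightharpoonup\xi$ and $s>0$, then
$$p(\xi+s\omega)\le\liminf_k p_{n_k}(\xi_k+s\omega_{n_k})\le\liminf_k p_{n_k}(\xi_k)+sp(\omega).$$
Letting $s\downarrow0$ gives (M1), by lower semicontinuity of $p$. The points $\xi+s\omega$ have recovery sequences and $p(\xi+s\omega)\le p(\xi)+sp(\omega)$, so a diagonal choice gives (M2). □

Condition (M1) concerns only weakly convergent sequences. The next lemma shows that, together with (M2), it also controls weakly Cauchy ones.

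**Lemma 2.2.** *Assume that $f_n\xrightarrow{M}f$. Let $\{\eta_k\}\subset X$ converge weakly\* to $\eta\in X^{**}$, let $n_1<n_2<\dots$, and let $\limsup_k p_{n_k}(\eta_k)\le c$, where $c\in\mathbb R$. Then*
$$p(\xi)\le c+p(\xi-\eta)\quad\text{for all }\xi\in X. \tag{2}$$

*Proof.* We may assume that $\beta:=p(\xi-\eta)$ is finite. Since $p$ is the biconjugate of $p|_X$, the point $(\xi-\eta,\beta)$ lies in the weak* closure of $\operatorname{epi}(p|_X)$. Hence, for each $k$, the point $(\xi,\beta)$ lies in the weak* closure of the convex set
$$\operatorname{epi}(p|_X)+\operatorname{conv}\{(\eta_i,0)\mid i\ge k\}.$$
Both the point and the set are in $X\times\mathbb R$, so by Mazur's theorem the point lies in the norm closure of the set. Thus there are $\zeta_k\in X$ and $\bar\eta_k\in\operatorname{conv}\{\eta_i\mid i\ge k\}$ with
$$\|\zeta_k+\bar\eta_k-\xi\|<1/k,\qquad p(\zeta_k)<\beta+1/k .$$
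By (M2) for $p_n$, choose $l(1)<l(2)<\dots$ and $\zeta_k'\in X$ such that
$$\|\zeta_k'-\zeta_k\|<1/k,\qquad p_{n_{l(k)}}(\zeta_k')<\beta+1/k .$$
Since $\eta_{l(k)}-\bar\eta_k\rightharpoonup0$, we have $\zeta_k'+\eta_{l(k)}\rightharpoonup\xi$. Now (M1) and subadditivity give
$$p(\xi)\le\liminf_k p_{n_{l(k)}}(\zeta_k'+\eta_{l(k)})\le\beta+c.\qquad\square$$

**Lemma 2.3.** *Let $S=\{u\in A\mid\langle u,\xi\rangle>\alpha\}$ be a slice of $A$, and let $\eta\in X^{**}$ and $\beta\in\mathbb R$ satisfy $\langle\eta,u\rangle\ge\beta$ for all $u\in S$. Then $p(s\xi-\eta)\le s\alpha-\beta$ for some $s\ge0$.*

*Proof.* The convex set $\{(\langle u,\xi\rangle,\langle\eta,u\rangle)\mid u\in A\}$ misses the open quadrant $(\alpha,\infty)\times(-\infty,\beta)$. Separation in $\mathbb R^2$ gives $s,t\ge0$, not both zero, with
$$s\langle u,\xi\rangle-t\langle\eta,u\rangle\le s\alpha-t\beta\quad\text{for all }u\in A.$$
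As $S\ne\emptyset$, we have $t>0$, and we divide by $t$. □

The last lemma is the usual passage from affine minorants to subgradients.

**Lemma 2.4.** *Let $f_n\xrightarrow{M}f$ and $x\in\operatorname{dom}f$. Let $(y_n^*,r_n)\in A_n$ be a bounded sequence with $\langle y_n^*,x\rangle-r_n\to f(x)$. Then there is an approximating sequence at $x$ with $\|x_n^*-y_n^*\|\to0$.*

*Proof.* Take a recovery sequence $z_n\to x$. The numbers $\varepsilon_n:=f_n(z_n)+r_n-\langle y_n^*,z_n\rangle\ge0$ tend to $0$, and $y_n^*$ is an $\varepsilon_n$-subgradient of $f_n$ at $z_n$. The Brøndsted–Rockafellar theorem gives $(x_n,x_n^*)\in\operatorname{gph}\partial f_n$ with $\|x_n-z_n\|\le\sqrt{\varepsilon_n}$ and $\|x_n^*-y_n^*\|\le\sqrt{\varepsilon_n}$. The inequality $f_n(x_n)\le f_n(z_n)+\langle x_n^*,x_n-z_n\rangle$ and (M1) yield $f_n(x_n)\to f(x)$. □

## 3. A dichotomy for subgradients of Mosco converging functions

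We say that $f\in\Gamma(E)$ satisfies condition (Q) if
$$E_1\subset E+\bigcup_{t>0}t\operatorname{dom}f^{**}. \tag{Q}$$
This holds for every $f$ if $E$ is reflexive. It also holds if $f$ is continuous at some point, since then $\operatorname{dom}f^{**}$ contains, by Goldstine's theorem, a ball of $E^{**}$ centred in $E$.

Recall that $E$ is *weakly Lindelöf determined* if there is a set $G\subset E$ with dense linear span such that each $x^*\in E^*$ is nonzero at only countably many points of $G$. Weakly compactly generated spaces and their closed subspaces have this property.

**Theorem 3.1.** *Let $E$ be a Banach space and $f\in\Gamma(E)$. The following are equivalent.*

(a) *$E\not\supset\ell_1$ and $f$ satisfies* (Q).

(b) *For each $(x,x^*)\in\operatorname{gph}\partial f$ there is $R>0$ with the following property. Whenever $f_n\xrightarrow{M}f$ and $W\subset E$ is a nonempty weakly compact set, there is an approximating sequence at $x$ such that*
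$$\limsup_n\|x_n^*-x^*\|\le R\quad\text{and}\quad\lim_n\sup_{w\in W}|\langle x_n^*-x^*,w\rangle|=0 .$$

(c) *Whenever $f_n\xrightarrow{M}f$, there are $n_1<n_2<\dots$ and $(x_k,x_k^*)\in\operatorname{gph}\partial f_{n_k}$ such that $\{x_k\}$ is norm convergent and $\{x_k^*\}$ is bounded.*

*If $E$ is weakly Lindelöf determined, they are also equivalent to:*

(d) *Whenever $f_n\xrightarrow{M}f$ and $(x,x^*)\in\operatorname{gph}\partial f$, there is an approximating sequence at $x$ with $x_n^*\to x^*$ weakly\*.*

*Proof.* Since $\operatorname{gph}\partial f\ne\emptyset$ and weakly* convergent sequences are bounded, each of (b) and (d) implies (c).

**(a) ⟹ (b).** First we make (Q) uniform. By (F2), $X_1:=E_1\times\mathbb R$ is a Banach space. Let $\pi:X_1\to X_1/X$ be the quotient map and
$$C:=\{\zeta\in X_1\mid\|\zeta\|\le1,\ p(\zeta)\le1\}.$$
Given $\eta=(v^{**},\tau)\in X_1$, write $v^{**}=v+tz^{**}$ with $v\in E$, $t>0$ and $z^{**}\in\operatorname{dom}f^{**}$. Then $\zeta:=t(z^{**},1)$ belongs to $X_1$, $\pi(\zeta)=\pi(\eta)$ and $p(\zeta)<\infty$. Hence $\bigcup_m m\pi(C)=X_1/X$. By (F6) there is $M>0$ such that for each $\eta\in X_1$ with $\|\eta\|\le1$ there is $\zeta\in X_1$ with
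$$\eta+\zeta\in X,\qquad\|\zeta\|\le M,\qquad p(\zeta)\le M. \tag{3}$$

Fix $(x,x^*)\in\operatorname{gph}\partial f$, and put $u:=(x^*,f^*(x^*))\in A$ and $R:=M(1+\|u\|)+1$. Let $f_n\xrightarrow{M}f$. Let $V\subset X$ be weakly compact and absolutely convex, and let $U\subset X^*$ be the polar of the closed absolutely convex set $V+B[0,1/R]$. We claim that
$$A_n\cap(u+U)\ne\emptyset\quad\text{for all large }n. \tag{4}$$

Suppose that this fails for $n_1<n_2<\dots$. The set $U$ is weak* compact, convex and symmetric, and it contains a ball around $0$. Separating $u+U$ from $A_{n_k}$ and normalizing, we get $\omega_k\in X$ with
$$\sup_{v\in U}\langle v,\omega_k\rangle=1,\qquad p_{n_k}(\omega_k)<\langle u,\omega_k\rangle-1 .$$
By the bipolar theorem, $\omega_k=w_k+\eta_k/R$ with $w_k\in V$ and $\|\eta_k\|\le1$. By the Eberlein–Šmulian theorem and (F1), we may assume that $w_k\rightharpoonup w\in X$ and $\eta_k\to\eta\in X_1$ weakly*. Put $\omega:=w+\eta/R$, take $\zeta$ as in (3), and put $\xi:=\omega+\zeta/R\in X$. Lemma 2.2, applied to $\{\omega_k\}$, gives
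$$\langle u,\xi\rangle\le p(\xi)\le\langle\omega,u\rangle-1+p(\zeta)/R .$$
Therefore $R\le p(\zeta)-\langle\zeta,u\rangle\le M(1+\|u\|)$. This contradiction proves (4).

Given $W$, let $V_0$ be the closed absolutely convex hull of $(W\times\{0\})\cup\{(x,1)\}$. It is weakly compact by Krein's theorem. Apply (4) to $V=jV_0$, $j=1,2,\dots$, and diagonalize. We obtain $u_n\in A_n$, for large $n$, such that $\|u_n-u\|\le R$ and $u_n\to u$ uniformly on $V_0$. In particular $\langle u_n,(x,1)\rangle\to f(x)$, and Lemma 2.4 gives (b).

**(b) ⟹ (d)** for weakly Lindelöf determined $E$. Let $G$ be as in the definition. We construct nonempty finite sets $F_1\subset F_2\subset\dots\subset G$, with $F_1$ arbitrary. Given $F_k$, condition (b) provides an approximating sequence $\{(x_{n,k},x_{n,k}^*)\}_n$ and $N_k>N_{k-1}$ (with $N_0=0$) such that, for $n\ge N_k$, we have $\|x_{n,k}^*-x^*\|\le R+1$ and
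$$\|x_{n,k}-x\|+|f_n(x_{n,k})-f(x)|+\max_{g\in F_k}|\langle x_{n,k}^*-x^*,g\rangle|\le1/k .$$
The set $G_k$ of points of $G$ at which some $x_{n,k}^*-x^*$, $n\in\mathbb N$, is nonzero is countable. Enumerate it, and obtain $F_{k+1}$ by adding to $F_k$ the first $k$ elements of each of $G_1,\dots,G_k$.

Put $(x_n,x_n^*):=(x_{n,k},x_{n,k}^*)$ for $N_k\le n<N_{k+1}$. Each $g\in G$ belongs either to no $G_k$ or to all but finitely many $F_k$. In both cases $\langle x_n^*-x^*,g\rangle\to0$. As $\{x_n^*\}$ is bounded, (d) follows.

**(c) ⟹ (a).** Assume that (a) fails. We shall construct $f_n,g_n\in\Gamma(E)$ such that $f_n\xrightarrow{M}f$, the sequence $\{g_n\}$ satisfies (M2) with respect to $f$, and
$$f_n^*(y^*)\ge g_n^*(y^*)+e^{-\|y^*\|}\quad\text{for all }y^*\in E^*. \tag{5}$$
Such a sequence violates (c). Indeed, suppose that $x_k^*\in\partial f_{n_k}(x_k)$, $x_k\to x$ and $\|x_k^*\|\le\rho$. Let $z\in\operatorname{dom}f$, and let $z_n\to z$ be a recovery sequence for $\{g_n\}$. By (5),
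$$f_{n_k}(x_k)=\langle x_k^*,x_k\rangle-f_{n_k}^*(x_k^*)\le\langle x_k^*,x_k-z_{n_k}\rangle+g_{n_k}(z_{n_k})-e^{-\rho}.$$
Hence $f(x)\le f(z)+\rho\|x-z\|-e^{-\rho}$. So $x\in\operatorname{dom}f$, and the choice $z=x$ gives a contradiction.

In both cases below we define $f_n$ by prescribing its conjugate, which will be proper, convex and weak* lower semicontinuous.

*Case 1:* (Q) *fails.* There is a sequence $\{v_k\}$ in the unit ball of $E$ with a weak* limit $v^{**}$ such that $-v^{**}$ is not in the right-hand side of (Q). Put $g_n:=f$ and
$$f_n^*(y^*):=f^*(y^*)+\sup_{k\ge n}e^{\langle y^*,v_k\rangle}.$$
Then (5) holds and $f_n\le f_{n+1}\le f$. It remains to prove pointwise convergence.

Fix $x\in E$ and a real $\alpha<f(x)$, and consider the slice $S:=\{(y^*,r)\in A\mid\langle y^*,x\rangle-r>\alpha\}$. If $(v^{**},0)$ were bounded below on $S$, Lemma 2.3 would give $s\ge0$ with $p(sx-v^{**},s)<\infty$. Adding $(z,1)$ with $z\in\operatorname{dom}f$ and using (1), we would get
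$$\frac{sx+z-v^{**}}{s+1}\in\operatorname{dom}f^{**},$$
contrary to the choice of $v^{**}$. So $(v^{**},0)$ is unbounded below on $S$. Since
$$\lim_n f_n(x)\ge\alpha-e^{\langle v^{**},y^*\rangle}\quad\text{for all }(y^*,r)\in S,$$
we obtain $\lim_n f_n(x)\ge\alpha$, as required.

*Case 2: $E$ contains $\ell_1$.* Take $z_n^*$ as in (F3). We first choose positive numbers $T_n\to\infty$ such that
$$g_n:=f+T_n\max\{z_n^*,0\}$$
satisfies (M2). Let $C_m:=\{x\mid\|x\|\le m,\ f(x)\le m\}$.

If $z_n^*\to0$ uniformly on each $C_m$, let $T_n$ grow so slowly that the same is true of $T_nz_n^*$. Constant sequences are then recovery sequences.

Otherwise, after passing to a subsequence of $\{z_n^*\}$ and changing signs, there are $m$, $\beta>0$ and $w_n\in C_m$ with $\langle z_n^*,w_n\rangle\le-\beta$. Take $T_n:=n$. For $x\in\operatorname{dom}f$ put $s_n:=|\langle z_n^*,x\rangle|/\beta\to0$ and $x_n:=(1-s_n)x+s_nw_n$. For large $n$ we have $\langle z_n^*,x_n\rangle\le0$, hence $g_n(x_n)\le(1-s_n)f(x)+s_nm$. So $\{x_n\}$ is a recovery sequence.

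Now pick $v_n\in B[0,1]$ with $\langle z_n^*,v_n\rangle\ge1/2$, and put
$$f_n^*(y^*):=g_n^*(y^*)+e^{-\langle y^*,v_n\rangle}.$$
Then (5) holds, and $f_n\le g_n$ gives (M2). Let $(y^*,r)\in A$ and $T>0$. As soon as $T_n\ge T$ we have $g_n^*(y^*+Tz_n^*)\le r$, and therefore
$$f_n\ge y^*+Tz_n^*-r-e^{\|y^*\|-T/2}.$$
If $x_k\rightharpoonup x$, then $\langle z_{n_k}^*,x_k\rangle\to0$, so
$$\liminf_k f_{n_k}(x_k)\ge\langle y^*,x\rangle-r-e^{\|y^*\|-T/2}.$$
Letting $T\to\infty$ and taking the supremum over $A$ gives (M1). □

If $E$ is reflexive, we may take the unit ball for $W$ in (b), which gives the strong convergence in Attouch's theorem. The next corollary shows what (Q) means for linear constraints.

**Corollary 3.2.** *The indicator function of a closed subspace $Y\subset E$ satisfies conditions* (a)–(c) *if and only if $E\not\supset\ell_1$ and $E/Y$ is reflexive. In particular, all $f\in\Gamma(E)$ satisfy them if and only if $E$ is reflexive.*

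*Proof.* Here (Q) reads $E_1\subset E+Y^{\perp\perp}$. If $E/Y$ is reflexive, then $E+Y^{\perp\perp}=E^{**}$. Conversely, assume (a). A bounded sequence in $E/Y$ lifts to a bounded sequence in $E$. By (F1) and (Q), a subsequence of the lifted sequence converges weakly* to a point of $E+Y^{\perp\perp}$, so its image converges weakly in $E/Y$. Thus $E/Y$ is reflexive. For the last statement take $Y=\{0\}$. □

## 4. Strong convergence of subgradients

In this section it is shown that a substantial part of the strong convergence in Attouch's theorem survives without reflexivity. Put
$$d(u):=\limsup_n\operatorname{dist}(u,A_n),\qquad L:=\{u\in X^*\mid d(u)=0\}.$$
If $f_n\xrightarrow{M}f$, then $L\subset A$ by (M2). Call a set *admissible* if it is a finite convex combination $\sum_i\lambda_iO_i$ of nonempty, bounded, convex, relatively weak* open subsets $O_i$ of $A$.

**Lemma 4.1.** *Let $E\not\supset\ell_1$ and $f_n\xrightarrow{M}f$. If a ball $B[u,\varepsilon]\subset X^*$ contains an admissible set, then $d(u)\le\varepsilon$.*

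*Proof.* Suppose that $\operatorname{dist}(u,A_{n_k})>\varepsilon+2\delta$ for some $\delta>0$ and $n_1<n_2<\dots$. By separation there are $\eta_k\in X$ of norm one with
$$p_{n_k}(\eta_k)\le\langle u,\eta_k\rangle-\varepsilon-2\delta .$$
By (F1) we may assume that $\eta_k\to\eta\in X^{**}$ weakly*. Then (2) holds with $c:=\langle\eta,u\rangle-\varepsilon-2\delta$.

The convex set $H:=\{v\in A\mid\langle\eta,v\rangle<c+\delta\}$ meets every slice $\{v\in A\mid\langle v,\xi\rangle>\alpha\}$. Otherwise Lemma 2.3 and (2) would give $s\ge0$ with
$$s\alpha\le p(s\xi)\le c+p(s\xi-\eta)\le s\alpha-\delta .$$
By the separation theorem, $H$ is therefore weak* dense in $A$. So it meets each $O_i$ and, being convex, it meets the admissible set $\sum_i\lambda_iO_i\subset B[u,\varepsilon]$. This is impossible, because $\langle\eta,v\rangle\ge c+2\delta$ for $v\in B[u,\varepsilon]$. □

**Theorem 4.2.** *Let $E\not\supset\ell_1$, let $f_n\xrightarrow{M}f$, and assume that $f$ is continuous at some point.*

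(i) *Each point of $\operatorname{epi}f^*$ lies in the weak\* closure of a bounded subset of $L$.*

(ii) *If $f$ is Fréchet differentiable at $x$, there is an approximating sequence at $x$ with $\|x_n^*-f'(x)\|\to0$.*

*Proof.* (i) Let $f\le m$ on $B[x_0,\rho]$. For $(y^*,r)\in A$ we have $\rho\|y^*\|\le m+r-\langle y^*,x_0\rangle$. Hence all slices of $A$ determined by $(x_0,1)$ are bounded. So every point of $A$ has a base of bounded, convex, relatively weak* open neighbourhoods. It is thus enough to show that $L$ meets the norm closure of every admissible set $O=\sum_i\lambda_iO_i$.

Fix $\varepsilon>0$. By (F4), the weak* closure $K$ of $O$ has slices $S_j=\{v\in K\mid\langle v,\xi_j\rangle>\alpha_j\}$ with a convex combination $\sum_j\mu_jS_j$ of diameter less than $\varepsilon$. Put $\sigma_{ij}:=\sup_{v\in O_i}\langle v,\xi_j\rangle$. Since $\sum_i\lambda_i\sigma_{ij}$ is the supremum of $\xi_j$ on $K$, there is $\delta>0$ with $\sum_i\lambda_i\sigma_{ij}>\alpha_j+\delta$ for all $j$. Let
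$$O_{ij}:=\{v\in O_i\mid\langle v,\xi_j\rangle>\sigma_{ij}-\delta\}.$$
Then $\sum_i\lambda_iO_{ij}\subset O\cap S_j$. So $\sum_{i,j}\lambda_i\mu_jO_{ij}$ is an admissible subset of $O$ of diameter less than $\varepsilon$.

Repeating this, we get admissible sets $O\supset O^1\supset O^2\supset\dots$ with $\operatorname{diam}O^k<1/k$. Their norm closures have a common point $v$, and $O^k\subset B[v,1/k]$ for all $k$. By Lemma 4.1, $v\in L$.

(ii) By (1), $p|_X$ is Fréchet differentiable at $\xi:=(x,1)$, with derivative $u:=(f'(x),f^*(f'(x)))$. Given $\varepsilon>0$, choose $t>0$ such that
$$p(\xi+h)\le p(\xi)+\langle u,h\rangle+\varepsilon t\quad\text{for }h\in X,\ \|h\|\le t .$$
If $v\in A$ and $\langle v,\xi\rangle>p(\xi)-\varepsilon t$, then $\langle v-u,h\rangle\le2\varepsilon t$ for these $h$. So $B[u,2\varepsilon]$ contains a slice of $A$, and this slice is admissible. Lemma 4.1 gives $u\in L$, and Lemma 2.4 finishes the proof. □

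For locally uniformly bounded sequences, statement (ii) should be compared with [5, 17], and no priority is claimed in that case.

Denote by $D$ the set of those $x\in E$ for which some sequence $(x_n,x_n^*)\in\operatorname{gph}\partial f_n$ converges in norm to a point $(x,x^*)\in\operatorname{gph}\partial f$.

**Theorem 4.3.** *A Banach space $E$ is Asplund if and only if, whenever $f_n\xrightarrow{M}f$, the set $D\cap\operatorname{int}\operatorname{dom}f$ is residual in $\operatorname{int}\operatorname{dom}f$.*

*Proof.* If $E$ is Asplund, then $f$ is continuous on $\operatorname{int}\operatorname{dom}f$ and Fréchet differentiable on a residual subset of it. So Theorem 4.2(ii) applies.

Assume that $E$ is not Asplund, and take $y_k^*$ and $\delta$ from (F5). A slice of $\{y_k^*\mid k\in\mathbb N\}$ containing $y_k^*$ contains $y_{2k}^*$ or $y_{2k+1}^*$, so its diameter is at least $\delta$. Put $f_n:=\max_{k\le n}y_k^*$ and $f:=\sup_ky_k^*$. Then $f$ is Lipschitz and $f_n\xrightarrow{M}f$.

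All subgradients of the $f_n$ lie in the norm closed convex hull of $\{y_k^*\}$, which is separable. Cover it by balls $B[c_i^*,\varepsilon]$, $i\in\mathbb N$, with $\varepsilon:=\delta/5$. Then $D$ is covered by the sets
$$D_i:=\{x\mid\partial f(x)\cap B[c_i^*,\varepsilon]\ne\emptyset\},$$
which are closed by weak* compactness of the balls.

Suppose that $B[x,\rho]\subset D_i$ for some $\rho>0$. The subgradient inequality at $x+h$ gives
$$f(x+h)\le f(x)+\langle c_i^*,h\rangle+\varepsilon\rho\quad\text{for }\|h\|\le\rho .$$
Hence each $y_k^*$ with $\langle y_k^*,x\rangle>f(x)-\varepsilon\rho$ satisfies $\|y_k^*-c_i^*\|\le2\varepsilon$. These functionals form a slice of diameter at most $4\varepsilon<\delta$, a contradiction. So all $D_i$ are nowhere dense, and $D$ is meagre. □

For finite continuous limits we obtain an equivalence of Attouch type. The converse implication uses the classical chain argument, as in [1].

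**Corollary 4.4.** *Let $E$ be Asplund, let $f_n\in\Gamma(E)$, and let $f:E\to\mathbb R$ be convex and continuous. Then $f_n\xrightarrow{M}f$ if and only if $D$ is dense in $E$ and $f_n(x_n)\to f(x)$ for at least one sequence as in the definition of $D$.*

*Proof.* Necessity follows from Theorem 4.2(ii). For sufficiency, consider two sequences as in the definition of $D$, with $x_n\to x$ and $x_n'\to x'$. Let $\Lambda$ bound the subgradients of $f$ near the segment $[x,x']$. For large $m$ choose $w_0=x,w_1,\dots,w_m=x'$ in $D$ with
$$\|w_i-x-\tfrac im(x'-x)\|\le m^{-2}.$$
Take corresponding sequences, with limits $(w_i,w_i^*)$, using the two given ones at the endpoints. Adding the subgradient inequalities for $f_n$, we get
$$\liminf_n\big(f_n(x_n')-f_n(x_n)\big)\ge\sum_{i=0}^{m-1}\langle w_i^*,w_{i+1}-w_i\rangle .$$
For $1\le i<m$,
$$\langle w_i^*,w_{i+1}-w_i\rangle\ge\langle w_i^*,w_i-w_{i-1}\rangle-4\Lambda m^{-2}\ge f(w_i)-f(w_{i-1})-4\Lambda m^{-2}.$$
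So the sum is at least $f(w_{m-1})-f(x)-\Lambda\|w_1-x\|-4\Lambda/m$, which tends to $f(x')-f(x)$ as $m\to\infty$. By symmetry, $f_n(x_n')-f_n(x_n)\to f(x')-f(x)$.

Thus the values converge along every sequence as in the definition of $D$. This gives (M2) on $D$, and then on $E$ by continuity of $f$ and a diagonal choice. If $v_k\rightharpoonup v$ and $z\in D$, with corresponding subgradient $z^*$, the subgradient inequality gives
$$\liminf_kf_{n_k}(v_k)\ge f(z)+\langle z^*,v-z\rangle .$$
Let $z\to v$. Since $\partial f$ is locally bounded, (M1) follows. □

**Remark 4.5.** Theorem 4.2 gives a way to verify the hypotheses on Moreau envelopes in [18, Theorem 4.2]. Let $E\not\supset\ell_1$, $f_n\xrightarrow{M}f$ and $\lambda>0$, and put
$$e_\lambda f(\bar x):=\inf_z\Big(f(z)+\tfrac1{2\lambda}\|\bar x-z\|^2\Big).$$
By (M2), $\limsup_ne_\lambda f_n\le e_\lambda f$ everywhere. Suppose that the infimum for $\bar x$ is attained at a point where $f$ has a Fréchet derivative $x^*$. Then there are $(y_n^*,r_n)\in A_n$ converging in norm to $(x^*,f^*(x^*))$, and
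$$e_\lambda f_n(\bar x)\ge\langle y_n^*,\bar x\rangle-r_n-\tfrac\lambda2\|y_n^*\|^2\longrightarrow\langle x^*,\bar x\rangle-f^*(x^*)-\tfrac\lambda2\|x^*\|^2=e_\lambda f(\bar x).$$
Hence $e_\lambda f_n(\bar x)\to e_\lambda f(\bar x)$.

## 5. On weak* convergence of subgradients in arbitrary Banach spaces

For limits continuous at some point, the assumption that $E$ is weakly Lindelöf determined can be replaced by a necessary and sufficient one. Recall that $E$ has *Efremov's property* if each point of the weak* closure of a bounded convex set $C\subset E^*$ is the weak* limit of a sequence from $C$, see [3]. We say that $E$ has *property $(\mathcal E_\sigma)$* if this holds for those bounded $C$ which are unions of nondecreasing sequences of weak* compact convex sets. Failure of this property is a known obstruction to weak* approximation, see [7, Example 5.3]. The next theorem shows that, for limits continuous at some point, the only other obstruction is $\ell_1$.

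**Theorem 5.1.** *For a Banach space $E$ the following are equivalent.*

(i) *$E\not\supset\ell_1$ and $E$ has property $(\mathcal E_\sigma)$.*

(ii) *Whenever $f_n\xrightarrow{M}f$, $f$ is continuous at some point and $(x,x^*)\in\operatorname{gph}\partial f$, there is an approximating sequence at $x$ with $x_n^*\to x^*$ weakly\*.*

*Proof.* (ii) ⟹ (i). Theorem 3.1, applied to $f=0$, gives $E\not\supset\ell_1$. Let $K_1\subset K_2\subset\dots$ be nonempty weak* compact convex sets with bounded union $C$. Their support functions $f_n$ on $E$ increase to the support function $f$ of $C$, which is continuous. The set $\partial f(0)$ is the weak* closure of $C$, and all subgradients of $f_n$ lie in $K_n$. So (ii) gives $(\mathcal E_\sigma)$.

(i) ⟹ (ii). Put $\bar r:=f^*(x^*)$ and $d_n(y^*):=\operatorname{dist}((y^*,\bar r),A_n)$. The functions $d_n$ are convex and weak* lower semicontinuous. By Theorem 4.2(i) there are $\rho>0$ and a net $(y_\alpha^*,r_\alpha)\in L$ converging weakly* to $(x^*,\bar r)$, with $\|y_\alpha^*\|\le\rho$. Note that
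$$\limsup_nd_n(y_\alpha^*)\le|r_\alpha-\bar r|. \tag{6}$$

Fix $h\in E$ and $h^*\in E^*$ with $\langle h^*,h\rangle=1$. Let $K_m$ be the set of all $y^*+th^*$ such that
$$\|y^*\|\le\rho,\qquad0\le t\le1,\qquad|\langle y^*-x^*,h\rangle|\le t/2,\qquad\sup_{n\ge m}d_n(y^*)\le t. \tag{7}$$
The sets $K_m$ are weak* compact, convex, nondecreasing and uniformly bounded. For fixed $t\in(0,1]$, inequality (6) shows that $y_\alpha^*+th^*\in\bigcup_mK_m$ eventually. Hence $x^*+th^*$ lies in the weak* closure of this union for all such $t$, and so does $x^*$.

By $(\mathcal E_\sigma)$ there are $m_1<m_2<\dots$ and pairs $(y_j^*,t_j)$ satisfying (7) with $m=m_j$, such that $y_j^*+t_jh^*\to x^*$ weakly*. From
$$\langle y_j^*+t_jh^*-x^*,h\rangle\ge t_j/2$$
we infer that $t_j\to0$. Hence $y_j^*\to x^*$ weakly*.

For $m_j\le n<m_{j+1}$ choose $u_n\in A_n$ with $\|u_n-(y_j^*,\bar r)\|\le t_j+1/j$. Then $\{u_n\}$ is bounded and converges weakly* to $(x^*,\bar r)$. Lemma 2.4 completes the proof. □

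**Remark 5.2.** Under the Continuum Hypothesis, two Johnson–Lindenstrauss spaces are constructed in [3]. Both are Asplund and neither is weakly Lindelöf determined. The first has Efremov's property, while the second fails it for the convex hull of a bounded sequence. So statement (ii) of Theorem 5.1 holds in the first space and fails in the second.

**Remark 5.3.** One case is not decided here. If $E\not\supset\ell_1$ is not weakly Lindelöf determined and $f$ satisfies (Q) but is nowhere continuous, Theorem 3.1 gives bounded approximation on each weakly compact set. Whether $(\mathcal E_\sigma)$ then suffices for weak* convergence is left open.
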